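# Recentering Attains the Optimal Error Floor in Sharpness-Aware Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for sharpness-aware bilevel optimization (SABO; Anonymous, 2026) gives an $O(1/K)$ rate up to an error floor of order $\rho^2+\gamma^2\eta^2$. Here $\gamma\ge1$ is the penalty parameter and $\rho,\eta$ are the outer and inner radii. That theorem measures the gradient of the unperturbed penalty function. We prove guarantees for the sharpness-aware penalty objective itself and determine its optimal floor under a Polyak–Łojasiewicz (PL) inner problem. If the inner Hessian is Lipschitz, one clipped recentering step reduces the term $\gamma^2\eta^2$ to $\gamma^2\eta^4$, using only gradients and keeping the $O(1/K)$ rate. SABO itself does not achieve this, and no amount of further smoothness improves the exponent. Under the original assumptions, we reduce the same term by a factor of the condition number and prove a matching lower bound.

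## 1 Introduction

Sharpness-aware minimization (SAM; Foret et al., 2021) replaces a loss by its maximum over a small ball. Anonymous (2026) applies this at both levels of a bilevel problem and treats the result by a value-function penalty. The main theorem of that paper, Theorem 3.1, bounds an averaged squared gradient by $O(1/K)$ plus a floor that depends on the radii.

That theorem has two limitations. First, its proof bounds the gradient of the penalty function with both radii set to zero. Second, the penalty amplifies the floor. Inner accuracy $\varepsilon$ calls for $\gamma\asymp1/\varepsilon$, so the term $\gamma^2\eta^2$ forces $\eta=O(\varepsilon^2)$. We address both limitations.

**Contributions.** Let $r^2=\rho^2+\eta^2$. The other constants are defined in Section 2.

I. We give a first-order method, *Recentered SABO*, whose penalty-amplified floor is $\gamma^2\eta^4$ when the inner Hessian is Lipschitz (Theorem 3.1). The admissible inner radius grows from $\varepsilon^2$ to $\varepsilon$. For comparison, quadratic models give a cubic floor in the general theory of small maximization domains (Ostrovskii et al., 2021).

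II. We prove matching lower bounds for all randomized algorithms that use subexponentially many queries (Theorem 4.1). The term $\gamma^2\eta^4$ persists at every order of smoothness, even in four variables with any finite query budget. Together with Theorem 3.3, this determines the floor at every order.

III. We show that the original SABO algorithm keeps a floor of order $\gamma^2\eta^2$ even when the inner problem is quadratic (Proposition 4.2).

| Result | Smoothness | Objective certified | Floor |
|---|---|---|---|
| Anonymous (2026) | Lipschitz $f,\nabla f,\nabla g$ | unperturbed | $\ell_f^2r^2+\gamma^2\kappa^2\ell^2\eta^2$ |
| Theorem 3.1–I | Lipschitz $\nabla f,\nabla g$ | sharpness-aware | $\ell_f^2r^2+\gamma^2\kappa\ell^2\eta^2$ |
| Theorem 3.1–II | also Lipschitz $\nabla^2g$ | sharpness-aware | $\ell_f^2r^2+\gamma^2\kappa^4M^2\eta^4$ |
| Theorems 3.1, 3.3 | order $q\ge2$ at both levels | sharpness-aware | $\min\{r^2,\gamma r^{q+1}\}+\gamma^2\eta^4$ |

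## 2 Sharpness-Aware Bilevel Optimization

Write $w=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. For $\rho,\eta>0$, define

$$F(w)=\max_{\|\epsilon\|\le\rho,\ \|\nu\|\le\eta}f(x+\epsilon,y+\nu),\qquad G(w)=\max_{\|\nu\|\le\eta}g(x,y+\nu).$$

The problem is to minimize $F(x,y)$ subject to $y\in\arg\min G(x,\cdot)$.

### 2.1 Penalty Reformulation

Let $G^*(x)=\inf_yG(x,y)$ and $g^*(x)=\min_yg(x,y)$. The sharpness-aware penalty objective and its unperturbed version are

$$\mathcal L=F+\gamma(G-G^*),\qquad \mathcal L_0=f+\gamma(g-g^*).$$

Minimizing $\mathcal L$ is Problem (12) of Anonymous (2026). The main theorem there bounds $\nabla\mathcal L_0$.

**Assumption 2.1.** *For every $x$, the set $S(x)=\arg\min g(x,\cdot)$ is nonempty, and $\|\nabla_yg\|^2\ge2\mu(g-g^*)$.*

**Assumption 2.2.** *The function $f$ is bounded below, $\nabla f$ is $\ell_f$-Lipschitz, and $\nabla g$ is $\ell$-Lipschitz, with $\ell\ge\mu$.*

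These are the assumptions of Anonymous (2026), without Lipschitz continuity of $f$. The PL constant of that paper is $1/(2\mu)$ in our notation. Some results also use the following condition, which is common in bilevel optimization.

**Assumption 2.3.** *The Hessian $\nabla^2g$ is $M$-Lipschitz, with $M>0$.*

Set $\kappa=\ell/\mu$ and $\Lambda=\ell_f+3\gamma\kappa\ell$. Then $\nabla\mathcal L_0$ is $\Lambda$-Lipschitz (Appendix B). Since $\mathcal L$ is nonsmooth, we use its Clarke subdifferential and measure stationarity by

$$\mathcal G(w)=\inf_{w'}\big\{\Lambda\|w-w'\|+\operatorname{dist}(0,\partial\mathcal L(w'))\big\}.$$

At zero radii, $\mathcal G(w)$ equals $\|\nabla\mathcal L_0(w)\|$.

#### 2.1.1 Stage I: Penalty Descent

The first stage is penalty-based gradient descent (Shen & Chen, 2023) with a warm-started inner loop. Let $x_k$ be the $x$-block of the iterate $u_k$, and let $z_0$ be the $y$-block of $u_1$. Obtain $z_k$ from $z_{k-1}$ by $\lceil2\kappa\rceil$ gradient steps of size $1/\ell$ on $g(x_k,\cdot)$. Then set

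$$D_k=\nabla f(u_k)+\gamma\big(\nabla g(u_k)-(\nabla_xg(x_k,z_k),0)\big),\qquad u_{k+1}=u_k-\frac{D_k}{2\Lambda}. \tag{1}$$

#### 2.1.2 Stage II: Recentering

SAM starts from a center and estimates the perturbed point. We treat $u_k$ as the average perturbed point and estimate the center. Let $\Pi$ be the projection onto $B=\{\nu:\|\nu\|\le\eta\}$, and write $J\nu=(0,\nu)$. Define

$$w_k=u_k-J\,\Pi\big(\nabla_yg(u_k)/\lambda_k\big). \tag{2}$$

Under Assumption 2.3, we choose $\lambda_k$ so that

$$\bar\lambda(u_k)\le\lambda_k\le\bar\lambda(u_k)+M\eta,\qquad\text{where }\ \bar\lambda(u)=\max\{\mu,\lambda_{\max}(\nabla^2_{yy}g(u))\}. \tag{3}$$

Without that assumption, any $\lambda_k>0$ is allowed.

#### 2.1.3 Algorithm

**Algorithm 1 (Recentered SABO).**

1. Run (1) for $k=1,\dots,K$.
2. Draw $k$ uniformly from $\{1,\dots,K\}$ and return $w_k$ from (2).

Only the returned index needs $\lambda_k$. With probability $1-\delta_0$, a value satisfying (3) is found from $O((1+\ell/(M\eta))\log(2d_2/\delta_0))$ gradient queries (Appendix C.2).

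## 3 Theoretical Guarantees for Recentered SABO

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\Delta=\mathcal L_0(u_1)-\inf f$. For all $\gamma,\rho,\eta>0$,*

$$\frac1K\sum_{k=1}^K\|\nabla\mathcal L_0(u_k)\|^2\le\frac{5\Lambda\Delta}{K},\qquad \frac1K\sum_{k=1}^K\mathcal G(w_k)^2\le\frac{15\Lambda\Delta}{K}+48\ell_f^2r^2+3\gamma^2\mathcal E^2,$$

*where we may take:*

I. *$\mathcal E=4\sqrt\kappa\,\ell\eta$ in general;*

II. *$\mathcal E=300\kappa^2M\eta^2$ under Assumption 2.3 and (3).*

The proof is in Appendix C.1. The first inequality is a standard descent estimate. The second follows from the pointwise bound

$$\mathcal G(w_k)\le\|\nabla\mathcal L_0(u_k)\|+4\ell_fr+\gamma\mathcal E. \tag{4}$$

This bound holds for arbitrary $u_k$, so any other solver for $\mathcal L_0$ can replace Stage I.

Part II rests on a property of the worst-case inner perturbations. Either there is only one, or all of them have nearly the same Lagrange multiplier $\bar\lambda$. Their average is therefore determined to second order, although the algorithm never finds any of them.

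**Corollary 3.2.** *In the setting of Theorem 3.1–II, suppose also that $\|\nabla_yf\|\le\ell_0$. Let $\gamma=1/\varepsilon$, $\rho,\eta\le\varepsilon\le1$ and $K\ge\Lambda\Delta/\varepsilon^2$. The output $w$ of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal G(w)^2=O(\varepsilon^2),\qquad \mathbb E\,[G(w)-G^*(x)]=O(\varepsilon^2).$$

The outer term $r^2$ can also be reduced if $f$ is smoother. For an integer $q\ge2$, call $(f,g)$ *$q$-smooth* if Assumptions 2.1 and 2.2 hold and $\nabla^jf,\nabla^jg$ are $M$-Lipschitz for $2\le j\le q$.

**Theorem 3.3.** *Let $(f,g)$ be $q$-smooth, $\gamma\ge1$ and $r\le1$. Put $\Delta'=F(w_1)+\gamma(G(w_1)-g^*(x_1))-\inf f$. There is a deterministic method whose iterates satisfy*

$$\frac1K\sum_{k=1}^K\mathcal G(w_k)^2=O\Big(\frac{\gamma\Delta'}{K}+\gamma r^{q+1}+\gamma^2\eta^4\Big).$$

*Each iteration uses $O((d_1+d_2)^{q-1})$ gradient queries and one linearly convergent inner solve to accuracy $\eta^2$.*

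The proof is in Appendix C.4. The exponent $q+1$ is that of Taylor-model methods (Ostrovskii et al., 2021). The new part is the inner term, which is quartic already at $q=2$. This theorem counts queries only, and its subproblems may be computationally expensive.

## 4 Lower Bounds

A *query* returns the values and all derivatives of $f$ and $g$ at one point.

**Theorem 4.1.** *Let $\kappa\ge100$, $\gamma\ge1$, $r\le1$, $d_1\ge n$ and $d_2\ge n+2$. Consider a randomized algorithm that makes at most $N\le e^{n/3}/12-1$ queries and returns $\hat w$. In each case below there is an instance, with $f$ Lipschitz, on which $\mathcal G(\hat w)^2\ge c\,\Phi$ with probability at least $1/4$.*

I. *Under Assumptions 2.1–2.2: $\Phi=\ell_f^2r^2+\gamma^2\kappa\ell^2\eta^2$.*

II. *Under Assumptions 2.1–2.3, if $\eta\le\mu/(\kappa^2M)$: $\Phi=\ell_f^2r^2+\gamma^2\kappa^4M^2\eta^4$.*

III. *For $q$-smooth pairs: $\Phi=\min\{r^2,\gamma r^{q+1}\}+\gamma^2\eta^4$.*

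*The constant $c>0$ is absolute in I and II. In III it depends only on $q,\ell_f,\ell,\mu,M$. Moreover, III holds with $\Phi=\gamma^2\eta^4$ for $d_1=1$, $d_2=3$ and every finite $N$.*

The proof is in Appendices D.1 and D.2. In these ranges, both floors of Theorem 3.1 are optimal up to absolute constants. Part I shows that the quartic floor requires more than the original assumptions. We make no optimality claim for the $1/K$ term.

The inner exponent stops at four because of the value function. It depends on the flattest point of $S(x)$, which may be far from every query.

**Proposition 4.2.** *There is an instance, with $g$ quadratic and all derivatives of $f$ bounded, that has the following property. Let $1\le\gamma\le1/\eta$. Run Algorithm 1 of Anonymous (2026) from $(0,-1)$, with any step sizes allowed by its Theorem 3.1 and any inner-loop lengths. Then $\liminf_k\mathcal G(x_k,y_k)\ge\gamma\eta/8$.*

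The proof is in Appendix D.3. For $\rho=\eta=1/\gamma$, the residual of SABO on this instance is asymptotically at least $1/8$, while Recentered SABO reaches $O(\eta)$.

## References

- M. Abbas, Q. Xiao, L. Chen, P.-Y. Chen, T. Chen. Sharp-MAML: Sharpness-aware model-agnostic meta learning. *ICML*, 2022.
- S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
- Anonymous. Sharpness-aware bilevel and minimax optimization. Submitted to ICLR 2027, 2026.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*, 2024.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
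- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- N. Ho-Nguyen, F. Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.*, 2017.
- L. Jiang, Q. Xiao, L. Chen, T. Chen. Efficient penalty-based bilevel methods: Improved analysis, novel updates, and flatness condition. arXiv:2511.16796, 2025.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *ICLR*, 2024.
- J. J. Moré, D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
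- M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.
- D. M. Ostrovskii, B. Barazandeh, M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950, 2021.
- H. Shen, T. Chen. On penalty-based bilevel gradient descent method. *ICML*, 2023.
- Y. Shen, Y. He, W. Wang, Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.
- D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.

# Appendix

## A Notation and Related Work

### A.1 Notation

Norms are Euclidean or operator norms. We write $v_y=J^\top v$, and $N_B(m)$ is the normal cone of $B$ at $m$. Define

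$$p=g-g^*,\qquad P=G-g^*,\qquad \sigma(x)=\inf_yP(x,y),\qquad A=F+\gamma P.$$

Thus $\mathcal L_0=f+\gamma p$ and $\mathcal L=A-\gamma\sigma$. Constants in $O(\cdot)$ may depend on $q,\ell_0,\ell_f,\ell,\mu,M$. They never depend on $\gamma$, the radii, step sizes or dimensions.

### A.2 Related Work

**Sharpness-aware minimization.** Si & Yun (2023) and Adly & Le (2026) establish floors for constant-radius SAM, measured by the unperturbed gradient. The latter remove the floor by shrinking the radius near stationarity. In our setting the radius is part of the objective and stays fixed. Wen et al. (2022) relate worst-case sharpness on a manifold of minimizers to the top Hessian eigenvalue, which motivates Appendix D.2. Abbas et al. (2022) use SAM in meta-learning.

**Bilevel optimization.** Shen & Chen (2023), Kwon et al. (2024), Chen et al. (2024) and Jiang et al. (2025) analyze penalty methods without perturbations. The last two obtain faster rates under stronger conditions, such as a PL penalized objective or a strongly convex inner problem. Those results concern the $1/K$ term, and ours concern the floor. Shen et al. (2026) give KKT guarantees for minimax lower levels. Our criterion involves the global maximum of a nonconcave function.

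**Minimax optimization.** The closest general result is that of Ostrovskii et al. (2021). They show that order-$q$ Taylor models preserve $\varepsilon$-stationarity when the maximization domain has diameter $O(\varepsilon^{2/(q+1)})$, and that this is nearly optimal for their reduction. For $q=2$ this corresponds to a cubic floor. We gain one order from the PL condition and the geometry of the ball, and we also handle the term $-G^*$.

The chord identity in Lemma B.2 comes from trust-region theory (Moré & Sorensen, 1983). Appendix C.4 uses the eigenvalue shift of Ho-Nguyen & Kılınç-Karzan (2017) and the Moreau-envelope analysis of Davis & Drusvyatskiy (2019). Hiding a bump from an algorithm goes back to Nemirovski & Yudin (1983).

## B Additional Preliminaries

We use the following known facts under Assumptions 2.1 and 2.2.

By Karimi et al. (2016, Theorems 1 and 2), a gradient step of size $1/\ell$ in $y$ multiplies $p$ by at most $1-1/\kappa$, and

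$$p(x,y)\ge\tfrac\mu2\operatorname{dist}(y,S(x))^2,\qquad \|\nabla_yg(x,y)\|\ge\mu\operatorname{dist}(y,S(x)). \tag{5}$$

In particular, each $\bar y\in S(x)$ lies within $\kappa\|x-x'\|$ of $S(x')$.

By Nouiehed et al. (2019, Lemma A.5), $\nabla g^*(x)=\nabla_xg(x,\bar y)$ for every $\bar y\in S(x)$. Hence $\nabla g^*$ is $\ell(1+\kappa)$-Lipschitz, and $\nabla p$ is $L_p$-Lipschitz with $L_p=3\kappa\ell$. Since $p\ge0$,

$$\|\nabla p\|^2\le2L_p\,p,\qquad\text{and }\sqrt p\text{ is }\sqrt{L_p/2}\text{-Lipschitz}. \tag{6}$$

The functions $F$, $G$ and $P$ are maxima of smooth functions over compact sets. They are weakly convex, with moduli $\ell_f$, $\ell$ and $L_p$. Their subdifferentials are the convex hulls of the gradients at maximizing perturbations, and the sum rule is exact for them (Clarke, 1983, Sections 2.3 and 2.8). The general sum rule, applied to $A=\mathcal L+\gamma\sigma$, gives

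$$\operatorname{dist}(0,\partial\mathcal L(w))\le\operatorname{dist}(0,\partial A(w))+\gamma\operatorname{Lip}(\sigma). \tag{7}$$

### B.1 Auxiliary Lemmas

**Lemma B.1.** *We have $\operatorname{Lip}(\sigma)\le\sqrt{3\kappa}\,\ell\eta$. Under Assumption 2.3, also $\operatorname{Lip}(\sigma)\le4\kappa^2M\eta^2$.*

*Proof.* Taking $y\in S(x)$ shows that $0\le\sigma\le\ell\eta^2/2$. By (6), $\sqrt\sigma=\inf_y\max_{\nu\in B}\sqrt{p(\cdot,y+\nu)}$ is $\sqrt{L_p/2}$-Lipschitz. Therefore $\operatorname{Lip}(\sigma)\le\eta\sqrt{L_p\ell}$.

For the second claim, fix $x,x'$ and any $y$ with $P(x,y)\le\ell\eta^2/2$. By (5), there are $\bar y\in S(x)$ and $\bar y'\in S(x')$ with $\|y-\bar y\|\le\sqrt\kappa\eta$ and $\|\bar y-\bar y'\|\le\kappa\|x-x'\|$. For $\nu\in B$, put $b=y-\bar y+\nu$, so that $\|b\|^2\le4\kappa\eta^2$. Taylor's formula gives

$$p(x,\bar y+b)=\int_0^1(1-t)\langle\nabla_{yy}^2g(x,\bar y+tb)b,b\rangle\,dt,$$

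and the same formula holds at $(x',\bar y')$. The two values differ by at most $\frac12M\cdot2\kappa\|x-x'\|\cdot4\kappa\eta^2$. Maximizing over $\nu$ yields

$$\sigma(x')\le P(x,y)+4\kappa^2M\eta^2\|x-x'\|.$$

Now take the infimum over $y$. ∎

**Lemma B.2.** *Suppose Assumptions 2.1–2.3 hold. For every $w$ and $v\in\partial G(w)$, there is $m\in B$ such that*

$$\|v-\nabla g(w+Jm)\|\le\tfrac12M\eta^2,\qquad \operatorname{dist}\big(v_y,\ \bar\lambda(w)m+N_B(m)\big)\le M\eta^2.$$

*Proof.* If $g(x,\cdot)$ is constant, then $v=(\nabla g^*(x),0)$ and $m=0$ works. Assume it is not constant.

*Step 1: $S(x)$ has empty interior.* Let $z$ lie in the closure of the interior of $S(x)$. Then $\nabla^2_{yy}g(x,z)=0$. For $z'$ near $z$, it follows that $\|\nabla_yg(x,z')\|\le\frac\mu2\operatorname{dist}(z',S(x))$. By (5), $z'\in S(x)$. So the interior of $S(x)$ is closed. It is not the whole space, and hence it is empty.

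*Step 2: $P(w)\ge\mu\eta^2/2$.* By Step 1 and continuity, we may assume $p(w)>0$. For $0<c<\sqrt{\mu/2}$, maximize $\sqrt{p(w+J\nu)}-c\|\nu\|$ over $B$. At a maximizer $p>0$, so $\|\nabla_y\sqrt p\|\ge\sqrt{\mu/2}>c$. The maximizer therefore lies on the sphere, and $\sqrt{P(w)}\ge c\eta$. Let $c$ increase to $\sqrt{\mu/2}$.

*Step 3: the multipliers.* Let $V$ be the set of maximizers of $g(w+J\cdot)$ on $B$. For $\nu\in V$, Step 2 and the PL inequality give $\|\nabla_yg(w+J\nu)\|\ge\mu\eta$. Hence $\|\nu\|=\eta$ and $\nabla_yg(w+J\nu)=\lambda_\nu\nu$ with $\lambda_\nu\ge\mu$.

Put $H=\nabla_{yy}^2g(w)$. If $\|\nu'\|=\eta$, then $\langle\nu,\nu'-\nu\rangle=-\frac12\|\nu'-\nu\|^2$. Taylor's formula along the chord gives

$$\Big|g(w+J\nu')-g(w+J\nu)-\tfrac12\langle(H-\lambda_\nu I)(\nu'-\nu),\nu'-\nu\rangle\Big|\le\tfrac12M\eta\|\nu'-\nu\|^2. \tag{8}$$

Every direction not orthogonal to $\nu$ is parallel to such a chord. Maximality of $\nu$ therefore implies $\lambda_\nu\ge\lambda_{\max}(H)-M\eta$. With $\lambda_\nu\ge\mu$, we get $\lambda_\nu\ge\bar\lambda(w)-M\eta$. If $V$ contains a second point $\nu'$, then (8) also gives $\lambda_\nu\le\bar\lambda(w)+M\eta$.

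*Step 4: averaging.* Write $v=\mathbb E\,\nabla g(w+J\nu)$ for a finitely supported distribution on $V$, and set $m=\mathbb E\,\nu$. Expansion around $w+Jm$ gives the first claim, because $\mathbb E\|\nu-m\|^2\le\eta^2$.

If $V$ is a singleton, then $N_B(m)=\mathbb R_+m$, and the lower bound on $\lambda_\nu$ gives the second claim. Otherwise $|\lambda_\nu-\bar\lambda(w)|\le M\eta$ throughout $V$, so $\|v_y-\bar\lambda(w)m\|\le M\eta^2$. ∎

**Lemma B.3 (Recentering).** *Suppose Assumptions 2.1–2.3 hold. Let $u$ be arbitrary, let $\lambda$ satisfy (3) at $u$, and let $w$ be given by (2). There are $\delta\in\mathbb R^{d_2}$ and $v\in\partial G(w+J\delta)$ such that*

$$\|\delta\|\le\min\{\eta,\,45M\eta^2/\mu\},\qquad \|v-\nabla g(u)\|\le151\kappa M\eta^2.$$

*Proof.* Put $E=5M\eta^2$. If $\eta\le9E/\mu$, take $\delta=0$. Every $v\in\partial G(w)$ then satisfies $\|v-\nabla g(u)\|\le2\ell\eta\le90\kappa M\eta^2$. Assume from now on that $\eta>9E/\mu$.

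Let $a=\nabla_yg(u)$, $H=\nabla^2_{yy}g(u)$ and $\nu=\Pi(a/\lambda)$. Then $a\in\lambda\nu+N_B(\nu)$. Choose

$$\delta\in\arg\min_{\delta'\in B}\Big\{G(w+J\delta')-\langle a,\delta'\rangle+\tfrac12\langle(2\lambda I-H)\delta',\delta'\rangle\Big\},$$

and put $w'=w+J\delta$. By optimality, there are $v\in\partial G(w')$ and $b\ge2\lambda$ with

$$v_y-a=H\delta-b\delta.$$

Here $b=2\lambda$ if $\|\delta\|<\eta$.

Take $m$ from Lemma B.2 at $(w',v)$, and let $\zeta=m-\nu$. Then $w'+Jm=u+J(\delta+\zeta)$ and $\|\delta+\zeta\|\le3\eta$. Also $|\lambda-\bar\lambda(w')|\le3M\eta$, since $\bar\lambda$ is $M$-Lipschitz. Lemma B.2 and Taylor's formula now give

$$v_y-a=H(\delta+\zeta)+e_1,\qquad v_y+e_2\in\lambda m+N_B(m),\qquad \|e_1\|,\|e_2\|\le E.$$

In particular, $H\zeta=-b\delta-e_1$. Monotonicity of $N_B$ yields

$$\lambda\|\zeta\|^2\le\langle v_y+e_2-a,\zeta\rangle\le\langle H\zeta,\zeta\rangle-b\|\delta\|^2+E\|\delta\|+2E\|\zeta\|.$$

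The term $\langle H\zeta,\zeta\rangle$ is at most $\lambda\|\zeta\|^2$, and also at most $(b\|\delta\|+E)\|\zeta\|$. These two bounds give

$$b\|\delta\|^2\le E\|\delta\|+2E\|\zeta\|, \tag{9}$$

$$\lambda\|\zeta\|^2\le(b\|\delta\|+3E)\|\zeta\|+(E-b\|\delta\|)\|\delta\|. \tag{10}$$

If $b\|\delta\|\le E$, then $\|\delta\|\le E/(2\lambda)$, and (10) implies $\|\zeta\|\le5E/\lambda$.

If $b\|\delta\|>E$, then (10) implies $\lambda\|\zeta\|\le b\|\delta\|+3E\le4b\|\delta\|$. Substituting in (9), we get $\|\delta\|\le E/b+8E/\lambda\le9E/\lambda<\eta$. Hence $b=2\lambda$, and so $\|\zeta\|\le21E/\lambda$.

In both cases $\|\delta\|\le9E/\mu$ and $\|\delta+\zeta\|\le30E/\mu$. Finally,

$$\|v-\nabla g(u)\|\le\tfrac12M\eta^2+\ell\|\delta+\zeta\|\le151\kappa M\eta^2.\qquad∎$$

## C Proofs Omitted from Section 3

### C.1 Proof of Theorem 3.1

Let $\alpha=1/(2\Lambda)$ and $p_k=p(x_k,z_k)$. By (6),

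$$\|D_k-\nabla\mathcal L_0(u_k)\|^2=\gamma^2\|\nabla_xp(x_k,z_k)\|^2\le2\Lambda\gamma p_k.$$

The descent lemma therefore gives

$$\mathcal L_0(u_{k+1})\le\mathcal L_0(u_k)-\tfrac\alpha2\|\nabla\mathcal L_0(u_k)\|^2-\tfrac\alpha4\|D_k\|^2+\tfrac12\gamma p_k.$$

Each inner loop multiplies $p$ by at most $e^{-2}<1/4$. Using (6) again,

$$\gamma p_{k+1}\le\tfrac\gamma4\big(2p_k+L_p\alpha^2\|D_k\|^2\big)\le\tfrac12\gamma p_k+\tfrac\alpha8\|D_k\|^2.$$

Thus $\mathcal L_0(u_k)+\gamma p_k$ decreases by at least $\frac\alpha2\|\nabla\mathcal L_0(u_k)\|^2$ at step $k$. This quantity is at least $\inf f$, and $\gamma p_1\le\gamma p(u_1)/4\le\Delta/4$. Summation proves the first inequality.

It remains to prove (4), since squaring and averaging it gives the second inequality. Drop the index $k$. The points $u$, $w$ and $w+J\delta$ have the same $x$-block, so $\nabla g^*$ is the same at all three.

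*Part I.* Elements of $\partial F(w)$ lie within $\ell_f(r+\eta)$ of $\nabla f(u)$. Elements of $\partial G(w)$ lie within $2\ell\eta$ of $\nabla g(u)$. Apply (7) and Lemma B.1, and use $2+\sqrt{3\kappa}\le4\sqrt\kappa$.

*Part II.* Take $w'=w+J\delta$ and $v$ from Lemma B.3. Elements of $\partial F(w')$ lie within $\ell_f(r+2\eta)$ of $\nabla f(u)$. Moreover, $\Lambda\|\delta\|\le\ell_f\eta+135\gamma\kappa^2M\eta^2$. By (7) and Lemma B.1,

$$\mathcal G(w)\le\|\nabla\mathcal L_0(u)\|+4\ell_fr+(135+151+4)\gamma\kappa^2M\eta^2.\qquad∎$$

### C.2 Computing the Scale in (3)

We use the power method. The matrix $T=\nabla^2_{yy}g(u)+2\ell I$ has spectrum in $[\ell,3\ell]$. Let $b$ be its top eigenvalue. With probability at least $1-\delta_0$, a uniform unit vector $\xi$ has a component of size at least $\vartheta=\delta_0/\sqrt{d_2}$ along a fixed top eigenvector. On this event, $\vartheta b^t\le\|T^t\xi\|\le b^t$.

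By Assumption 2.3, one gradient difference computes any product $Tz$ with error at most $\vartheta\ell\|z\|/(4t)$. After $t$ products, the accumulated error is at most $b^t((1+\vartheta/(4t))^t-1)\le\vartheta b^t/2$. The $t$-th root $\hat b$ of the computed norm therefore lies in $[(\vartheta/2)^{1/t}b,\ 2^{1/t}b]$.

For a suitable $t=O((1+\ell/(M\eta))\log(2d_2/\delta_0))$, we have $|\hat b-b|\le M\eta/2$. Then $\lambda=\max\{\mu,\hat b-2\ell\}+M\eta/2$ satisfies (3).

### C.3 Proof of Corollary 3.2

The first claim follows directly from Theorem 3.1. For the second, (6) and the PL inequality give

$$G(w_k)-G^*(x_k)\le P(w_k)\le2p(u_k)+4L_p\eta^2\le\frac{(\|\nabla\mathcal L_0(u_k)\|+\ell_0)^2}{\mu\gamma^2}+4L_p\eta^2.$$

Average over $k$. ∎

### C.4 Proof of Theorem 3.3

**The method.** Let $w=(x,y)$ be the current point. Run gradient descent on $g(x,\cdot)$ until $\|\nabla_yg(x,z)\|\le\eta^2$, and put $b=(\nabla_xg(x,z),0)$. By (5), $b=(\nabla g^*(x),0)+O(\eta^2)$.

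Finite differences of $O((d_1+d_2)^{q-1})$ gradients approximate the derivatives of orders $1,\dots,q$ at $w$ to any prescribed accuracy. The Taylor remainder of $\nabla f$ on the ball of radius $r$ is at most $Mr^q/2$. We can thus build a polynomial $\tilde f$ with $\tilde f(0)=0$ and

$$\|\nabla\tilde f(e)-\nabla f(w+e)\|\le Mr^q\qquad(\|e\|\le r).$$

Define the convex function

$$m_F(h)=\max_e\{\tilde f(e)+\langle\nabla\tilde f(e),h\rangle\},$$

where $e=(\epsilon,\nu)$ ranges over the perturbations in $F$. Then

$$|f(w)+m_F(h)-F(w+h)|\le Mr^{q+1}+Mr^q\|h\|+\tfrac{\ell_f}2\|h\|^2=O(r^{q+1}+\|h\|^2). \tag{11}$$

For $q\ge3$, define $m_G$ in the same way, with radius $\eta$ and $e\in JB$.

For $q=2$, let $a=\nabla g(w)$ and compute a symmetric $H$ with $\|H-\nabla^2g(w)\|\le M\eta$. Put $\lambda=\max\{\mu,\lambda_{\max}(J^\top HJ)\}$ and

$$m_G(h)=\max_{\nu\in B}\Big\{\langle a,h+J\nu\rangle+\langle HJ\nu,h\rangle+\tfrac12\langle HJ\nu,J\nu\rangle-\tfrac\lambda2\|\nu\|^2\Big\}.$$

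The next iterate is $w+h$, where $h$ minimizes

$$m_F(h)+\gamma m_G(h)-\gamma\langle b,h\rangle+\frac{\|h\|^2}{2\alpha}.$$

The step size $\alpha\le1/(2\Lambda)$ is fixed below.

**Comparison with the proximal step.** Let $\hat h$ minimize the strongly convex function $A(w+\cdot)+\|\cdot\|^2/(2\alpha)$, and denote the minimum value by $A_\alpha(w)$. Set $\delta=h-\hat h$ and $s=\|h\|+\|\hat h\|$. Subtracting the two optimality conditions gives

$$-\delta/\alpha=v_F-\hat v_F+\gamma(v_G-\hat v_G)+\gamma\,O(s+\eta^2). \tag{12}$$

Here $v_F\in\partial m_F(h)$ and $\hat v_F\in\partial F(w+\hat h)$, and likewise for $G$. Convexity of $m_F$, weak convexity of $F$ and (11) imply

$$\langle v_F-\hat v_F,\delta\rangle\ge m_F(h)-m_F(\hat h)-F(w+h)+F(w+\hat h)-\tfrac{\ell_f}2\|\delta\|^2\ge-O(r^{q+1}+s^2).$$

For $q\ge3$, the same argument gives $\langle v_G-\hat v_G,\delta\rangle\ge-O(\eta^4+s^2)$. For $q=2$, we claim that

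$$\langle v_G-\hat v_G,\delta\rangle\ge-O\big(\eta^4+s^2+\eta^2\|v_G-\hat v_G\|\big). \tag{13}$$

If $s\ge\eta$, this holds because $\|v_G-\hat v_G\|=O(s)$. Suppose $s<\eta$. The maximization defining $m_G$ is concave in $\nu$, so its set of maximizers is convex. Hence, for some maximizer $m$,

$$v_G=a+HJm,\qquad J^\top\big(a+H(h+Jm)\big)\in\lambda m+N_B(m).$$

Since $|\lambda-\bar\lambda(w+\hat h)|=O(\eta)$, Lemma B.2 provides $\hat m\in B$ with

$$\hat v_G=a+H(\hat h+J\hat m)+O(\eta^2),\qquad \operatorname{dist}\big(J^\top\hat v_G,\ \lambda\hat m+N_B(\hat m)\big)=O(\eta^2).$$

Let $\zeta=m-\hat m$. Monotonicity of $N_B$ gives

$$\lambda\|\zeta\|^2\le\langle H(\delta+J\zeta),J\zeta\rangle+O(\eta^2)\|\zeta\|.$$

Because $J^\top HJ\preceq\lambda I$ and $\lambda\ge\mu$, we obtain

$$\langle HJ\zeta,\delta\rangle\ge-O(\eta^2)\|\zeta\|,\qquad \mu\|\zeta\|\le\|HJ\zeta\|+O(s+\eta^2).$$

Together with $v_G-\hat v_G=HJ\zeta+O(s+\eta^2)$, these prove (13).

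Next, $\|v_F-\hat v_F\|=O(r+s)$, so (12) gives

$$\gamma\|v_G-\hat v_G\|\le\|\delta\|/\alpha+O(r+\gamma s+\gamma\eta^2).$$

Take the inner product of (12) with $\delta$. For $q=2$, use (13), the last display and $\eta^2r\le r^3$. For every $q\ge2$ we arrive at

$$\|\delta\|^2\le C\alpha(\gamma s^2+r^{q+1}+\gamma\eta^4)+C\eta^2\|\delta\|,$$

where $C=O(1)$ does not depend on $\alpha$. Choose $\alpha=\min\{1/(64C\gamma),1/(2\Lambda)\}=\Theta(1/\gamma)$. Since $s\le2\|\hat h\|+\|\delta\|$, Young's inequality gives

$$\|\delta\|^2\le\tfrac14\|\hat h\|^2+O(r^{q+1}/\gamma+\eta^4).$$

**Descent.** It follows that

$$A_\alpha(w+h)\le A(w+\hat h)+\frac{\|\delta\|^2}{2\alpha}\le A_\alpha(w)-\frac{3\|\hat h\|^2}{8\alpha}+O(r^{q+1}+\gamma\eta^4).$$

By (7) and Lemma B.1, $\mathcal G(w)\le(\Lambda+1/\alpha)\|\hat h\|+O(\gamma\eta^2)$. Sum over the iterations and use $\inf f\le A_\alpha\le A$. ∎

## D Proofs Omitted from Section 4

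Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. The derivatives of $\chi(\|z\|)$ and $\sqrt{1+\|z\|^2}$ of each positive order are bounded independently of the dimension.

Let $v$ be uniform on the unit sphere in dimension at least $n$. For a unit vector $e$, we have $\Pr[\langle v,e\rangle\ge t]\le e^{-nt^2/2}$ (Ball, 1997, Lemma 2.2). If $\|z-v\|\le1/4$, then $\langle v,z/\|z\|\rangle\ge\sqrt{15}/4$. Hence, for every fixed $z$,

$$\Pr[\|z-v\|\le1/4]\le e^{-n/3}. \tag{14}$$

We prove Theorem 4.1 one summand of $\Phi$ at a time, since we may then choose the instance for the larger summand. In each construction we fix the algorithm's random seed and draw the instance at random. Averaging over seeds then yields a fixed hard instance.

### D.1 Proof of Theorem 4.1: Hidden Worst-Case Perturbations

**Lemma D.1.** *There is an absolute $c_1\in(0,1/4]$ with the following property. Let $\psi_0(z)$ be either $\frac\lambda2\|z\|^2$ or $\lambda\sqrt{1+\|z\|^2}$. Let $0<R\le1$, $0<\tau\le c_1\lambda R^2$ and $\|v\|=1$. Put*

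$$\psi(z)=\psi_0(z)+\tau\chi(2\|z/R-v\|),\qquad \Psi(z)=\max_{\|e\|\le R}\psi(z+e).$$

*Then $\|\nabla^2(\psi-\psi_0)\|\le\lambda/2$. Moreover, if $\langle\hat z,v\rangle\ge0$ and $\|z-\hat z\|\le\tau/(16\lambda R)$, then $\operatorname{dist}(0,\partial\Psi(z))\ge\lambda R/32$.*

*Proof.* Choose $c_1$ so that the bump has gradient norm at most $\lambda R/32$ and Hessian norm at most $\lambda/2$. Its support lies in $U=\{\xi:\|\xi-Rv\|\le R/4\}$. Put $t_0=\tau/(4\lambda R)\le R/16$.

Suppose first that $\|z\|\le t_0$, and set $e=v$. The bump equals $\tau$ at $z+Rv$. Between the radii $R-t_0$ and $R+t_0$, the function $\psi_0$ increases by less than $4\lambda Rt_0=\tau$. So every maximizing point $\xi$ for $\Psi(z)$ lies in $U$.

If $\|z\|>t_0$, set $e=z/\|z\|$. Then $\langle e,v\rangle\ge-1/4$. Since $\psi\ge\psi_0$, a maximizing point outside $U$ also maximizes $\psi_0$ on the ball. It therefore equals $(\|z\|+R)e$.

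In both cases, a point $\xi\in U$ has $\|\xi\|\le5/4$ and $\langle\xi,v+e\rangle\ge3R/4-R/2=R/4$. This gives $\langle\nabla\psi_0(\xi),v+e\rangle\ge\lambda R/8$. The same inequality holds at $(\|z\|+R)e$, where $\nabla\psi_0$ is a positive multiple of $e$ with norm at least $\lambda R/\sqrt2$.

Thus $\langle\nabla\psi(\xi),v+e\rangle\ge\lambda R/16$ at every maximizing point. Take convex combinations and use $\|v+e\|\le2$. ∎

Draw $v$ uniformly and run the algorithm with $\psi_0$ in place of $\psi$. Let $\hat z$ be the relevant block of its output. By (14), with probability at least $1/2-Ne^{-n/3}\ge1/4$, all queries avoid $U$ and $\langle\hat z,v\rangle\ge0$. On this event the run with $\psi$ is identical, and Lemma D.1 applies to its output.

**The outer terms of I–III.** Let $R=\max\{\rho,\eta\}\ge r/\sqrt2$ and $g=0$. Let $f=\psi$ act on the block with radius $R$, using the square-root form of $\psi_0$. Take $\lambda\le\ell_f/2$ and $\tau=c_1\lambda^2R^2/\Lambda$. Then $f$ is Lipschitz, Assumptions 2.1–2.3 hold, and $\mathcal L=\Psi$. Hence

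$$\mathcal G(\hat w)\ge\min\Big\{\frac{\lambda R}{32},\frac{\Lambda\tau}{16\lambda R}\Big\}=\frac{c_1\lambda R}{16}.$$

For I and II, take $\lambda=\ell_f/2$. For III, take $\lambda=c'\min\{1,\sqrt{\gamma R^{q-1}}\}$. The derivatives of $f$ of orders $3,\dots,q+1$ are bounded by $C_q(\lambda+\tau R^{-q-1})$. This is at most $M$ when $c'$ is small enough in terms of the class constants.

**The inner term of II.** Let $f=0$ and $g=\psi(y)$, using the quadratic form of $\psi_0$ with $\lambda=2\mu$ and $R=\eta$. Take $\tau=c_2M\eta^3$ with a small absolute $c_2\le c_1$. This is admissible because $M\eta\le\mu$. The Hessian of $\psi$ is $M$-Lipschitz and has spectrum in $[\mu,3\mu]$. Up to a constant, $\mathcal L=\gamma\Psi$. Since $\mu\ge\kappa^2M\eta$,

$$\mathcal G(\hat w)\ge\min\Big\{\frac{\gamma\mu\eta}{16},\frac{c_2\Lambda M\eta^2}{32\mu}\Big\}\ge\frac{3c_2}{32}\gamma\kappa^2M\eta^2.$$

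### D.2 Proof of Theorem 4.1: Hidden Flat Inner Solutions

It remains to prove the inner terms of I and III.

**Construction.** Let $f=0$. Only the first outer coordinate is used, and we call it $x$. Write $y=(y_0,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d_2-2}$. Put $\omega=\kappa/8$ and $s=y_0-\omega x$. For a scale $D\ge20\sqrt\kappa\eta$, a phase $\theta$ and a center $z_0$, define

$$h(y)=\frac\ell8t^2\Big[1-c_0\big(2+\sin(y_0/D+\theta)\big)\,\chi(|t|/D)\,\chi(\|z-z_0\|/D)\Big],$$

$$g(x,y)=\mu y_0^2-\frac\ell4xy_0+h(y).$$

Here $c_0\le1/30$ is a small absolute constant. Completing the square shows that $p=\mu s^2+h$.

**The assumptions hold.** The quadratic obtained by setting $c_0=0$ has Hessian norm at most $\ell/2$. The remainder has $j$-th derivative bounded by $C_jc_0\ell D^{2-j}$. So $\nabla g$ is $\ell$-Lipschitz for small $c_0$. The higher derivatives meet the $q$-smoothness bounds once $D\ge D_0(q,\ell,M)$.

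For small $c_0$, we also have $|\partial_th|\ge\ell|t|/5$ and $|\partial_{y_0}h|\le\ell|t|/10$. Therefore

$$\|\nabla_yg\|^2\ge2\mu^2s^2-\frac{\ell^2t^2}{100}+\frac{\ell^2t^2}{25}\ge2\mu\Big(\mu s^2+\frac\ell8t^2\Big)\ge2\mu p.$$

**The slope of $\sigma$.** Let $a(y_0)=1-c_0(2+\sin(y_0/D+\theta))$ and

$$Q(x,s)=\max_{|\nu_0|\le\eta}\Big\{\mu(s+\nu_0)^2+\frac\ell8\,a(\omega x+s+\nu_0)(\eta^2-\nu_0^2)\Big\}.$$

Everywhere $h\ge\frac\ell8a(y_0)t^2$. Perturbing $t$ away from zero shows that $P\ge Q$. Equality holds at $(t,z)=(0,z_0)$, because $\eta\le D/4$. Hence $\sigma(x)=\min_sQ(x,s)$.

We have $Q(x,0)\le\ell\eta^2/8$ and $Q(x,s)\ge\mu s^2+(1-3c_0)\ell\eta^2/8$. The minimum can thus be restricted to the fixed interval $I=\{s:s^2\le3c_0\kappa\eta^2/8\}$. For $s\in I$, every maximizer $\nu_0$ satisfies

$$(1-3c_0)\frac{\ell\eta^2}8\le2\mu s^2+2\mu\eta^2+\frac\ell8(\eta^2-\nu_0^2).$$

It follows that $\eta^2-\nu_0^2\ge(1-9c_0-16/\kappa)\eta^2\ge\eta^2/2$. Also $|s+\nu_0|\le\sqrt\kappa\eta\le D/20$.

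Suppose that $\cos(\omega\hat x/D+\theta)\ge1/2$ and $|x-\hat x|<D/(10\omega)$. Then the cosine in $a'(\omega x+s+\nu_0)$ is at least $1/3$. So each active function in $Q(\cdot,s)$ has $x$-derivative at most $-\Gamma$, where

$$\Gamma=\frac{c_0\ell\omega\eta^2}{48D}.$$

On this interval, every $Q(\cdot,s)$ with $s\in I$ decreases at rate at least $\Gamma$. Their minimum $\sigma$ does too.

**The residual at the output.** Let $\hat w$ satisfy $\|\hat z-z_0\|>D$, $\hat s\le0$ and the cosine condition above. Consider $w'$ with $\|w'-\hat w\|<D/(10\omega)$. Near $w'$, the perturbation balls miss the cutoff region, so

$$P=\max_{\nu\in B}\Big\{\mu(s+\nu_0)^2+\frac\ell8(t+\nu_1)^2\Big\}.$$

Compare a maximizer with the best perturbation having $\nu_0=0$. This gives $2\mu s\nu_0+\mu\nu_0^2\ge\ell\nu_0^2/8$. Hence $s\nu_0\ge\nu_0^2$, and $\nu_0$ lies between $0$ and $s$.

At $w'$ we have $s\le2\omega\|w'-\hat w\|$. The $x$-component of every element of $\partial P(w')$ is therefore at least

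$$-4\mu\omega\max\{s,0\}\ge-\tfrac18\kappa\ell\|w'-\hat w\|.$$

Since $\mathcal L=\gamma(P-\sigma)$, every element of $\partial\mathcal L(w')$ has $x$-component at least $\gamma\Gamma-\Lambda\|w'-\hat w\|$. For all other $w'$, we have $\Lambda\|w'-\hat w\|\ge\gamma\ell D\ge\gamma\Gamma$. Thus

$$\mathcal G(\hat w)\ge\gamma\Gamma=\frac{c_0\gamma\kappa\ell\eta^2}{384D}. \tag{15}$$

If $\hat s>0$, the same argument with reversed signs gives (15) whenever $\cos(\omega\hat x/D+\theta)\le-1/2$.

**Hiding the region.** Draw $\theta$ uniformly from $[0,2\pi)$. Independently, let $z_0=4Dv$ with $v$ uniform on the sphere. Run the algorithm on the reference instance with $c_0=0$.

By (14), with probability at least $11/12$, the $z$-blocks of all queries and of the output are farther than $D$ from $z_0$. On this event the actual run is identical. The required cosine condition has probability $1/3$. So (15) holds with probability at least $1/4$.

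Taking $D=20\sqrt\kappa\eta$ proves the inner term of I. Taking $D=\max\{20\sqrt\kappa,D_0\}$ proves that of III.

For $d_2=3$ and arbitrary $N$, draw $z_0$ uniformly from $\{4Dj:1\le j\le12(N+1)\}$. Each query, and the output, is within $D$ of at most one center. The same probability bound follows. ∎

### D.3 Proof of Proposition 4.2

Let $d_1=d_2=1$ and $s=y-x$. Take $g=s^2/2$ and $f=\varphi(s)$. Here $\varphi$ is smooth, $0\le\varphi'\le1$, $\varphi'=1$ on $[-4,\infty)$, and $\varphi'=0$ on $(-\infty,-5]$. Since $\ell=2$, the permitted outer and inner step sizes satisfy $2\alpha\gamma\le1$ and $\beta\le1/4$.

Suppose $s\in[-4,0)$. In the variable $\zeta=z-x$, the inner loop of SABO starts at $s$ and iterates

$$\zeta\mapsto(1-\beta)\zeta-\beta\eta\operatorname{sign}\zeta.$$

It stays in $[s-\eta/4,\eta/4]$ for any convention $\operatorname{sign}0\in[-1,1]$. Let $\tilde\zeta$ be its final point and $\tilde\nu\in[-\eta,\eta]$ its final perturbation. The outer update, equation (15) of Anonymous (2026), becomes

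$$s^+=s-\alpha\big(2+\gamma(2s+\tilde\nu-\tilde\zeta)\big).$$

Put $s^*=\eta-1/\gamma\le0$ and $s_0=s^*-3\eta/8$. The bounds on $\tilde\nu$ and $\tilde\zeta$ give

$$s-\alpha\gamma(s+4)\le s^+\le s-2\alpha\gamma(s-s_0).$$

So $[-4,0)$ is invariant, and $\limsup_ks_k\le s^*-3\eta/8$.

On the other hand, $\mathcal L=\varphi(s+\rho+\eta)+\gamma(s^2/2+\eta|s|)$. For $s<0$, its derivative in $s$ is at most $\gamma(s-s^*)$. Every point with $s\le s^*-\eta/8$ therefore has gradient norm at least $\gamma\eta/8$. All other points are asymptotically at distance at least $\eta/(4\sqrt2)$ from the iterates. Since $\Lambda\ge12\gamma$, we conclude that $\liminf_k\mathcal G(x_k,y_k)\ge\gamma\eta/8$. ∎
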